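\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bE}{\mathbf{E}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\arcosh}{arcosh}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Loewner singular values and the error of\\ unitary rational approximation to the exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

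\begin{abstract}
Singular vectors of Loewner matrices generate unitary rational approximants to $\ee^{\ii x}$. We show that the singular values, in the continuum limit, determine the accuracy which unitary approximants can reach. Let $E_n$ be the error of the unitary best approximant of degree $n$ on $[-\omega,\omega]$, and let $\lambda_n$ be the $(n+1)$-th singular value of the Loewner operator on this interval, which is a prolate spheroidal eigenvalue. Then $2\lambda_n\le E_n\le C\lambda_n$ with an absolute constant $C$. Moreover, $E_n\sim2\lambda_n/(1-\lambda_n)$ as $n\to\infty$, uniformly in the whole non-trivial range $0<\omega\le(n+1)\pi$. The proofs rest on exact conformal representations of $E_n$ and $\lambda_n$, which can be expressed by capacities of sets attached to the Pad\'e order star. They also give an explicit error bound, and show that a fixed error $\varepsilon\in(0,2)$ requires the degree $\omega/\pi+\pi^{-2}\log(2/\varepsilon)\log\omega+O(1)$ as $\omega\to\infty$.
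\end{abstract}

\section{Introduction}

Rational approximants to the exponential are the basis of many time integrators. For skew-Hermitian problems one needs an approximation
\begin{equation}\label{eq:approx}
r(x)=\frac{p(x)}{q(x)}\approx\ee^{\ii x},\qquad x\in I=[-\omega,\omega],
\end{equation}
where $p$ and $q$ are polynomials of degree at most $n$. The integrator conserves norms if $r$ is \emph{unitary}, that is,
\begin{equation}\tag{$\star$}\label{eq:unitary}
|r(x)|=1,\qquad x\in\R.
\end{equation}
We write $E_n(\omega)$ for the smallest uniform error in~\eqref{eq:approx} under the constraint~\eqref{eq:unitary}.

Jawecki and Singh~\cite{JS24} found that the AAA and AAA--Lawson methods~\cite{NST18,NT20} satisfy~\eqref{eq:unitary} automatically in non-degenerate cases. For AAA, their argument re-scales the Loewner matrix of $\ee^{\ii x}$ to a real matrix, and reads off the phases of its singular vectors. Here we ask what the singular \emph{values} mean. The real matrix samples the sinc kernel. Hence, as test and support nodes fill $I$, its suitably weighted singular values tend to the prolate spheroidal eigenvalues $\lambda_0(\omega)>\lambda_1(\omega)>\cdots$ of Slepian and Pollak~\cite{SP61}. A Loewner matrix of a rational function of degree $n$ has rank at most $n$, so $\lambda_n$ is an obstruction to accurate approximation. Is it the only obstruction, and can $E_n$ be read off from it?

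We answer both questions affirmatively. Let $N=2n+1$ throughout.
\begin{enumerate}
\item[(i)] There is an absolute constant $C$ such that $2\lambda_n(\omega)\le E_n(\omega)\le C\lambda_n(\omega)$ for all $n\ge0$ and $\omega>0$.
\item[(ii)] As $n\to\infty$, uniformly for $0<\omega\le(n+1)\pi$,
\begin{equation}\label{eq:intro}
E_n(\omega)\sim\frac{2\lambda_n(\omega)}{1-\lambda_n(\omega)}\sim2\,\ee^{-h_n(\omega)},
\end{equation}
where $h_n$ is given by complete elliptic integrals. For larger $\omega$ the error equals~$2$.
\item[(iii)] For all $n\ge0$ and $0<\omega\le N\pi/2$,
\[
E_n(\omega)\le\frac{2}{\cosh h_n(\omega)}\le4\Big(\frac{\ee\,\omega}{4N}\Big)^N.
\]
\end{enumerate}
Behind these statements are two exact formulas. For every $n$, the inverse functions of $E_n$ and $\lambda_n$ are twice the logarithmic capacities of two explicit sets, both defined by the diagonal Pad\'e approximant.

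Unitary best approximation was introduced in~\cite{JS23}, where uniqueness and an equioscillation theorem are proved. That work determines the leading term of $E_n(\omega)$ for fixed $n$ and $\omega\to0$. It also gives a bound, derived from Pad\'e approximation, which shows convergence for $\omega\le1.47(n+1/2)$, and it reports that super-linear convergence is observed from $\omega\approx2.94(n+1/2)$ on. The latter value is the number $4N/\ee$ in~(iii). In~\cite{Jaw25}, the relation between $n$, $\omega$ and the error is estimated from the small-$\omega$ term and from a fit to numerical data. Asymptotics for rational interpolants of the exponential are known for nodes which grow like a power of $n$ below one~\cite{CW13}. We know of no earlier asymptotic formula for $E_n(\omega)$ with $\omega$ proportional to $n$, and of no earlier link to prolate eigenvalues.

The eigenvalues themselves have a large literature. The quotient $\lambda_n/(1-\lambda_n)$ is familiar from the description of the transition region by Slepian~\cite{Sle65} and Landau and Widom~\cite{LW80}. The exponent $h_n$ is that of Bonami and Karoui~\cite{BK17}, who proved $\log\lambda_n=-h_n+O(\log n)$ for $n\ge3$ and $2\le\omega\le\pi n$. Our argument treats $E_n$ and $\lambda_n$ at once, and it supplies the finer eigenvalue estimate needed for~\eqref{eq:intro}.

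Several ideas used below are classical. Singular values give the exact error of meromorphic approximation on a circle~\cite{AAK71}, and near-best errors in the Carath\'eodory--Fej\'er method~\cite{TG83}. The solution of extremal problems by conformal maps is surveyed in~\cite{EY12}, and order stars are due to Wanner, Hairer and N{\o}rsett~\cite{WHN78}. Subsection~\ref{sub:loewner} adapts the correspondence of Schwarz and Klein between circular polygons and second-order differential equations.

\paragraph{Outline of the paper.}
Section~\ref{sec:setting} defines the Loewner operator and collects the results which we quote. In Section~\ref{sec:conformal} we construct the unitary best approximant and the $(n+1)$-th singular function from conformal maps, and obtain the capacity formulas, Theorem~\ref{thm:capacity}. The lower bound in~(i) and the bounds~(iii) follow in Section~\ref{sec:bounds}. In Section~\ref{sec:asymptotics} both conformal maps are compared with one Schwarz--Christoffel map. This gives~(ii), Theorem~\ref{thm:main}, and the upper bound in~(i), Corollary~\ref{cor:ratio}. Section~\ref{sec:aaa} draws conclusions for the choice of the degree. The estimates needed for the comparison are proved in Appendices~\ref{app:trench} and~\ref{app:comparison}.

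\section{The Loewner operator and unitary best approximation}\label{sec:setting}

For a function $f$ which is smooth on $I$, let $\Lo_f$ be the operator on $L^2(I)$ given by
\[
(\Lo_f\varphi)(x)=\frac1{2\pi}\int_I\frac{f(x)-f(y)}{x-y}\,\varphi(y)\dd y.
\]
The \emph{Loewner operator} $\Lo$ is the case $f(x)=\ee^{\ii x}$. Its kernel factors as
\begin{equation}\label{eq:sinc}
\frac{\ee^{\ii x}-\ee^{\ii y}}{2\pi(x-y)}=\ii\,\ee^{\ii x/2}\;\frac{\sin((x-y)/2)}{\pi(x-y)}\;\ee^{\ii y/2}.
\end{equation}
Up to signs of rows and columns, removing the unimodular factors is the re-scaling of~\cite{JS24}. Suppose that one test node is taken from each cell of a partition of $I$, and likewise for the support nodes. Weight the rows and columns of the Loewner matrix by the square roots of the cell lengths. Since the kernel is uniformly continuous, the singular values of this matrix tend to those of $2\pi\Lo$ as the partitions are refined.

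The middle factor in~\eqref{eq:sinc} is the kernel of the orthogonal projection of $L^2(\R)$ onto the functions with frequencies in $[-1/2,1/2]$. Let $\widehat\Lo$ be the operator on $L^2(I)$ with this kernel. Its eigenvalues are the singular values of $\Lo$. We use the following facts from~\cite{SP61,Sle65}; see also~\cite{BK17}, where the parameter is $c=\omega/2$.
\begin{enumerate}
\item[(L)] The eigenvalues satisfy $1>\lambda_0(\omega)>\lambda_1(\omega)>\cdots>0$, and the eigenfunction for $\lambda_n$ has exactly $n$ zeros in $I$. Each $\lambda_n$ increases strictly from $0$ to $1$ with $\omega$, and $\lambda_n(\omega)/\omega^N$ has a positive limit as $\omega\to0$.
\end{enumerate}
If $r$ is unitary and its error on $I$ is below $2$, we call $\arg(\ee^{\ii x}/r(x))\in(-\pi,\pi)$ its \emph{phase error}. From~\cite[Sections 3--5]{JS23} we quote:
\begin{enumerate}
\item[(U)] We have $E_n(\omega)<2$ if and only if $\omega<(n+1)\pi$. In this case there is exactly one unitary best approximant. A unitary $(n,n)$-rational function with error below $2$ is this approximant if and only if its phase error attains its maximal modulus with alternating signs at $2n+2$ points of $I$.
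\end{enumerate}

\paragraph{Error functions.}
We shall construct the quotient $w=\ee^{\ii z}/r$ first, and recover $r$ from it. Let $\C^+$ be the open upper half-plane.

\begin{proposition}\label{prop:factor}
Let $w$ be meromorphic in $\C^+$, with no zeros and exactly $n$ poles, and with continuous, finite and non-zero boundary values on $\R$. Assume that, for large $|z|$, we have $|w|\le1$ in $\C^+$ and $|w|=1$ on $\R$, and that $\arg w$ is unbounded on $\R$. Then
\[
w(z)=\ee^{\ii\kappa z}/R(z),
\]
where $\kappa>0$ and $R$ is analytic and non-zero at $\infty$. If $|w|=1$ on all of $\R$, then $R$ is a unitary $(n,n)$-rational function.
\end{proposition}

\begin{proof}
Let $B$ be the Blaschke product whose zeros are the poles of $w$. The harmonic function $v=-\log|wB|$ is bounded below, and its boundary values are continuous with compact support. Hence $v$ is the sum of their Poisson integral and $\kappa\imag z$ for some $\kappa\ge0$. This gives the representation with
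\[
R(z)=c\,B(z)\exp\Big(\frac1{\pi\ii}\int_\R\frac{v(x)}{x-z}\dd x\Big),\qquad|c|=1.
\]
Since $\arg w$ is unbounded, $\kappa\ne0$.
\end{proof}

We call $w$ \emph{normalized} if $\kappa=1$, which can be achieved by scaling $z$. Then
\begin{equation}\label{eq:theta}
\theta(z):=-\ii\log w(z)=z+\mathrm{const}+O(1/z)
\end{equation}
is a convergent Laurent series near $\infty$, with real coefficients.

\section{Conformal representations}\label{sec:conformal}

In this section $n\ge0$ is fixed. We prescribe the error, or the singular value, and find the corresponding $\omega$.

\subsection{The unitary best approximant}\label{sub:unitary}

Let $0<a<1$. For $s=\xi+\ii\eta\in\C^+$ define
\[
W(s)=\frac{1-a\ee^{\ii s}}{1-a\ee^{-\ii s}}.
\]
We have $|1-a\ee^{\ii s}|^2-|1-a\ee^{-\ii s}|^2=4a\sinh\eta\,(\cos\xi-a\cosh\eta)$. Thus, in $\C^+$, the inequality $|W|\ge1$ holds exactly on the half-ovals
\[
O_j=\{s:\ \eta\ge0,\ |\xi-2\pi j|<\pi/2,\ \cos\xi\ge a\cosh\eta\},\qquad j\in\mathbb Z.
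\]
On their boundaries and on $\R$ we have $|W|=1$. Each $O_j$ contains one simple pole, and $W$ has no other poles and no zeros in $\C^+$. Put
\[
G_a=\C^+\setminus\bigcup_{j\notin\{1,\ldots,n\}}O_j,\qquad J_a=[\arccos a,\ 2\pi(n+1)-\arccos a].
\]
The segment $J_a$ is the part of $\partial G_a$ between $O_0$ and $O_{n+1}$.

Let $z\mapsto s(z)$ map $\C^+$ conformally onto the Jordan domain $G_a$, with $s(\infty)=\infty$, and let $w=W\circ s$. Since $W(s)\sim-\ee^{\ii s}/a$ as $\eta\to\infty$, the argument of $W$ grows by $2\pi$ per period along the part of $\partial G_a$ to the right of $J_a$. Hence Proposition~\ref{prop:factor} applies. We scale and shift $z$ so that $w$ is normalized and $J_a$ corresponds to a symmetric interval $I=[-\omega,\omega]$.

\begin{proposition}\label{prop:best}
The function $r(z)=\ee^{\ii z}/W(s(z))$ is the unitary best approximant on $I$, and $E_n(\omega)=2a$. Every $\omega\in(0,(n+1)\pi)$ arises from exactly one $a\in(0,1)$.
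\end{proposition}

\begin{proof}
By Proposition~\ref{prop:factor}, $r$ is a unitary $(n,n)$-rational function. For real $\xi$,
\[
|W(\xi)-1|^2=\frac{4a^2\sin^2\xi}{\sin^2\xi+(\cos\xi-a)^2}\le4a^2,
\]
and $\arg W(\xi)$ has the sign of $-\sin\xi$. Equality holds at the $2n+2$ points of $J_a$ with $\cos\xi=a$. These include the endpoints, and the signs alternate. The first assertion follows from~(U).

Given $\widetilde\omega\in(0,(n+1)\pi)$, carry out the construction with $a=E_n(\widetilde\omega)/2$. If $\widetilde\omega<\omega$, then $r$ is a best approximant on $[-\widetilde\omega,\widetilde\omega]$ with at most $2n$ extremal points, which contradicts~(U). If $\widetilde\omega>\omega$, then the best approximant on $[-\widetilde\omega,\widetilde\omega]$ is also best on $I$, so it equals $r$. But on the curved boundary of a half-oval we have $|1-a\ee^{-\ii s}|^2=1-a^2$ and $|\sin s|^2=(1-a^2)\cosh^2\eta$, so that $|W-1|=2a\cosh\eta$. The error of $r$ therefore exceeds $2a$ just outside $I$, again a contradiction. Hence $\widetilde\omega=\omega$.
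\end{proof}

\subsection{The singular values}\label{sub:loewner}

We now replace the half-ovals by the \emph{fingers}
\[
F_j=\{\zeta\in\C:\ |\real\zeta-j\pi|<\pi/2,\ \ee^{\imag\zeta}\le2|\cos\real\zeta|\},\qquad j\in\mathbb Z,
\]
which extend downwards to infinity in disjoint vertical strips. The function
\[
V(\zeta)=\frac1{1-\ee^{-\ii\zeta}}
\]
has no zeros, and $|V|\ge1$ holds exactly on the even fingers. Each even finger contains one simple pole, and along its boundary $V$ runs once round the unit circle. For $h\in\R$ put
\[
D=\C\setminus\bigcup_{j\notin\{1,\ldots,n\}}F_{2j},\qquad D_h=D\setminus\bigcup_{j=0}^n(F_{2j+1}-\ii h),\qquad\lambda=\frac1{1+\ee^h}.
\]
Both domains are simply connected. Two consecutive removed fingers enclose a \emph{channel}, in which $V\to1$ as $\imag\zeta\to-\infty$. The end of each channel is a prime end~\cite[Chapter 2]{Pom92}. There is one more prime end at infinity, reached as $\imag\zeta\to+\infty$.

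Let $z\mapsto\zeta(z)$ map $\C^+$ conformally onto $D_h$, with $\infty$ corresponding to this last prime end. The channels correspond to a discrete set of real \emph{channel points}, and the intervals between them to the boundaries of the removed fingers. Proposition~\ref{prop:factor} applies to $w=V\circ\zeta$. We scale and shift $z$ so that $w$ is normalized and the boundaries of the $n+1$ odd fingers, with the adjacent channel points, correspond to $I=[-\omega,\omega]$.

\begin{proposition}\label{prop:prolate}
For this $\omega$ we have $\lambda_n(\omega)=\lambda$.
\end{proposition}

\begin{proof}
Let
\[
m(z)=\frac{1+w(z)}{1-w(z)}=1-2\ee^{\ii\zeta(z)}.
\]
By the definition of the fingers, $\real m=1/\lambda$ on $I$ and $\real m=0$ on $\R\setminus I$, apart from the channel points. By reflection, $\ii m'$ extends analytically to the plane without the channel points, and it is real on $\R$. It has no zeros, because $\zeta$ is conformal in $\C^+$ and across the analytic boundary arcs.

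The map $\zeta\mapsto1-2\ee^{\ii\zeta}$ is injective near the end of each channel. Between two fingers of equal parity, the image is a neighbourhood of $\infty$ in a half-plane, so $m$ has a simple pole at the channel point. At $\pm\omega$ the image is an end of the strip $0<\real m<1/\lambda$, so $m$ has a logarithmic singularity and $m'$ has a simple pole. Consequently,
\[
\psi(z)^2=\frac1{\ii\,(z^2-\omega^2)\,m'(z)}
\]
defines an entire function $\psi$. Its zeros are simple, and they are the channel points other than $\pm\omega$. Exactly $n$ of them lie in $I$.

Put $g(z)=\ee^{-\ii z/2}\psi(z)(m(z)-1)$ for $z\in\C^+$. Substituting $w=\ee^{\ii\theta}$, we find for large $|z|$ that
\[
\psi(z)^2=\frac{2\sin^2(\theta(z)/2)}{(z^2-\omega^2)\,\theta'(z)},\qquad g(z)^2=\frac{-2\,\ee^{\ii(\theta(z)-z)}}{(z^2-\omega^2)\,\theta'(z)}.
\]
By~\eqref{eq:theta}, $\psi$ is real on $\R$, square integrable, and of exponential type $1/2$. So its frequencies lie in $[-1/2,1/2]$. The function $g$ is $O(1/z)$ at infinity and is locally bounded except for logarithmic singularities at $\pm\omega$. It therefore belongs to the Hardy space $H^2(\C^+)$. On $\R$,
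\[
\real\big(\ee^{\ii x/2}g(x)\big)=\big(\lambda^{-1}\mathbf 1_I(x)-1\big)\psi(x),
\]
and the left-hand side has no frequencies in $(-1/2,1/2)$. Projecting onto this band gives $\widehat\Lo\psi=\lambda\psi$ on $I$. Since $\psi$ has $n$ zeros in $I$, the assertion follows from~(L).
\end{proof}

\subsection{Capacities and the Pad\'e order star}

Apply the same construction to $D$. Let $\zeta_0\colon\C^+\to D$ be the conformal map for which $w_0=V\circ\zeta_0$ is normalized and the channel between $F_0$ and $F_{2n+2}$ corresponds to $z=0$. By Proposition~\ref{prop:factor}, $w_0(z)=\ee^{\ii z}/r_0(z)$ with an $(n,n)$-rational function $r_0$. This channel has asymptotic width $N\pi$. Hence the argument of $1-1/w_0=\ee^{-\ii\zeta_0}$ changes by $N\pi+o(1)$ along small half-circles about $0$, and $w_0-1$ has a zero of order $N$ there. Thus $r_0$ is the diagonal Pad\'e approximant to $\ee^{\ii z}$.

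For $a,\lambda\in(0,1)$ we define two compact sets. Let $S_a$ be the component containing $0$ of
\[
\{z\in\C:\ |w_0(z)|=1,\ |w_0(z)-1|\le2a\}.
\]
It is a central piece of the boundary of the order star. Let $P_\lambda$ be the component containing $0$ of the closure of
\[
\Big\{z\in\C^+:\ \real\frac{1+w_0(z)}{1-w_0(z)}\ge\frac1\lambda\Big\},
\]
together with its mirror image in $\R$. The next proof shows that $S_a$ is a star with $2N$ arms and that $P_\lambda$ is a flower with $2n+2$ petals.

\begin{theorem}\label{thm:capacity}
For all $n\ge0$, $\omega>0$ and $a,\lambda\in(0,1)$,
\[
E_n(\omega)=2a\iff\omega=2\capa S_a,\qquad\lambda_n(\omega)=\lambda\iff\omega=2\capa P_\lambda,
\]
where $\capa$ denotes logarithmic capacity.
\end{theorem}

\begin{proof}
By Proposition~\ref{prop:best} and~(L), each equation on the left has exactly one solution $\omega$. Recall that $\capa I=\omega/2$.

On $\partial F_{2j}$ we have $|V-1|=\ee^{\imag\zeta}$. The part of $S_a$ in the closed upper half-plane thus consists of two real segments and $2n$ arcs in $\C^+$, which meet only at $0$. Under $\zeta_0$ they correspond to the sides of the even fingers which run down the central channel, cut off at $\ee^{\imag\zeta}=2a$. Let $\omega=2\capa S_a$, and let $\phi(z)=z+O(1)$ map $\C\setminus I$ conformally onto $\C\setminus S_a$. By symmetry, $\phi(\C^+)=\C^+\setminus S_a$. Proposition~\ref{prop:factor} gives $w_0\circ\phi=\ee^{\ii z}/r$ with a unitary $(n,n)$-rational function $r$. Its error on $I$ is at most $2a$, with equality at the preimages of the $2n+2$ tips. The phase error alternates at these points, since $\imag(1/V)=\ee^{\imag\zeta}\sin\real\zeta$. By~(U), $E_n(\omega)=2a$.

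Next, $\zeta_0$ maps $P_\lambda\cap\C^+$ onto the fingers $F_{2j+1}-\ii h$ with $0\le j\le n$, where $\lambda=1/(1+\ee^h)$. Take $\zeta$ and $\omega$ from Subsection~\ref{sub:loewner}. Then $\phi=\zeta_0^{-1}\circ\zeta$ extends by reflection to a conformal map of $\C\setminus I$ onto $\C\setminus P_\lambda$. Both $w_0$ and $w_0\circ\phi$ are normalized, so $\phi(z)=z+O(1)$ by~\eqref{eq:theta}. Hence $\omega=2\capa P_\lambda$, and Proposition~\ref{prop:prolate} completes the proof.
\end{proof}

\section{Error bounds for every degree}\label{sec:bounds}

\subsection{A lower bound}

Let $\Pi$ be the orthogonal projection of $L^2(\R)$ onto $H^2(\C^+)$. For any bounded extension of $f$ from $I$ to $\R$, the operator $-\ii\Lo_f$ is the compression to $L^2(I)$ of the commutator
\[
\Pi f-f\Pi=\Pi f(1-\Pi)-(1-\Pi)f\Pi.
\]
Therefore
\begin{equation}\label{eq:hankel}
\|\Lo_f\|\le\max\big\{\|\Pi f(1-\Pi)\|,\ \|(1-\Pi)f\Pi\|\big\}.
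\end{equation}
For $f=\ee^{\ii x}-r$, extended by zero, this is the usual rank argument: every $(n,n)$-rational function has error at least $\lambda_n$ on $I$. Proposition~\ref{prop:best} allows us to gain a factor of two in the unitary case.

\begin{proposition}\label{prop:lower}
For all $n\ge0$ and $\omega>0$ we have $E_n(\omega)\ge2\lambda_n(\omega)$.
\end{proposition}

\begin{proof}
We may assume $\omega<(n+1)\pi$, and use the notation of Subsection~\ref{sub:unitary}. The functions $u=\ee^{\ii s(z)}$ and $v=(u-a)/(1-au)$ are analytic and bounded by one in $\C^+$. On $I$ we have $|u|=1$, and hence
\[
w=\frac{1-au}{1-a\bar u}=1-au+a\bar v.
\]
We extend $w|_I$ to $\R$ by the right-hand side. The two operators in~\eqref{eq:hankel} are then $-a\Pi u(1-\Pi)$ and $a(1-\Pi)\bar v\Pi$, so $\|\Lo_w\|\le a$. From $\ee^{\ii x}=rw$ we get $\Lo=r\Lo_w+\Lo_rw$. Here $|r|=1$ and $\Lo_r$ has rank at most $n$. Thus $\lambda_n\le a=E_n/2$.
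\end{proof}

\subsection{A Schwarz--Christoffel map and an upper bound}\label{sub:trench}

For $h\in\R$ let $T_h$ be the domain above the polygonal line through
\[
-\infty+\ii h,\quad\tfrac\pi2+\ii h,\quad\tfrac\pi2,\quad\tfrac\pi2+N\pi,\quad\tfrac\pi2+N\pi+\ii h,\quad+\infty+\ii h.
\]
For $h>0$ this is a half-plane with a rectangular trench of width $N\pi$ and depth $h$. The domain $T_h$ is the image of $\C^+$ under
\begin{equation}\label{eq:SC}
t(z)=(n+1)\pi+\int_0^z\Big(\frac{\beta^2-x^2}{\Omega^2-x^2}\Big)^{1/2}\dd x,
\end{equation}
with parameters $\beta>0$ and $\Omega=\Omega(h)>0$. Near infinity, $t(z)=z+\mathrm{const}+O(1/z)$. Let $\bK$ and $\bE$ be the complete elliptic integrals, $k=\min(\beta,\Omega)/\max(\beta,\Omega)$, and $k'=\sqrt{1-k^2}$. The side lengths give
\begin{subequations}\label{eq:param}
\begin{align}
\Omega&=k\beta=\frac{N\pi k}{2\bE(k)},&h&=\beta\big(\bK(k')-\bE(k')\big),&&h>0,\label{eq:parampos}\\
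\Omega&=\frac{N\pi}{2(\bE(k)-k'^2\bK(k))},&h&=-\Omega\big(\bE(k')-k^2\bK(k')\big),&&h<0,
\end{align}
\end{subequations}
and $\Omega=\beta=N\pi/2$ for $h=0$. Differentiating with respect to $k$ and using Legendre's relation, we obtain in both cases
\begin{equation}\label{eq:slope}
\frac{\mathrm d\log\Omega}{\mathrm dh}=-\frac{2\bK(k)}{\pi\max(\beta,\Omega)}.
\end{equation}
So $\Omega$ is a decreasing bijection of $\R$ onto $(0,\infty)$. We denote its inverse by $h_n$. For $\omega\le N\pi/2$ this is the exponent of~\cite{BK17},
\begin{equation}\label{eq:hn}
h_n(\omega)=\frac{N\pi^2}4\int_k^1\frac{\mathrm dx}{x\,\bE(x)^2},\qquad\text{where}\quad\frac k{\bE(k)}=\frac{2\omega}{N\pi}.
\end{equation}

\begin{proposition}\label{prop:upper}
For all $n\ge0$ and $0<\omega\le N\pi/2$,
\[
E_n(\omega)\le\frac2{\cosh h_n(\omega)}\le4\Big(\frac{\ee\,\omega}{4N}\Big)^N.
\]
\end{proposition}

\begin{proof}
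Let $a=E_n(\omega)/2$, and let $h=\arcosh(1/a)$ be the height of the half-ovals. Then $T_h\subset G_a$, and the floor of the trench lies in $J_a$. Hence $X=s^{-1}\circ t$ maps $\C^+$ into itself, and it extends analytically to $(-\Omega,\Omega)$ with values in $I$. As $y\to\infty$ we have $\theta(X(\ii y))=-\ii\log W(t(\ii y))=\ii y+O(1)$, so $X(\ii y)/(\ii y)\to1$ by~\eqref{eq:theta}. The Herglotz representation of $X$ now gives
\[
X'(x)=1+\int_\R\frac{\mathrm d\mu(y)}{(y-x)^2}\ge1,\qquad|x|<\Omega,
\]
with a non-negative measure $\mu$. Thus $\omega\ge\Omega(h)$, that is, $0\le h_n(\omega)\le h$. This is the first inequality.

By the Cauchy--Schwarz inequality, $\bK(k)\bE(k)\ge\pi^2/4$. So~\eqref{eq:slope} shows that $h+N\log\Omega(h)$ is non-increasing for $h\ge0$. As $k\to0$, formula~\eqref{eq:parampos} gives $\Omega\sim Nk$ and $h=N(\log(4/k)-1)+o(1)$. Hence $h_n(\omega)\ge N\log(4N/(\ee\omega))$, which implies the second inequality.
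\end{proof}

\section{Asymptotic equivalence}\label{sec:asymptotics}

Define the decreasing functions $\omega^E$ on $(0,\infty)$ and $\omega^L$ on $\R$ by
\[
E_n(\omega^E(h))=2\ee^{-h},\qquad\lambda_n(\omega^L(h))=\frac1{1+\ee^h}.
\]
They give the half-lengths of $I$ in Subsections~\ref{sub:unitary} and~\ref{sub:loewner}, with $a=\ee^{-h}$ in the first case. In suitable coordinates, both domains agree with $T_h$ up to errors which decay exponentially away from its corners. To state the resulting estimate, let
\[
M(h)=1+\min(|h|,N).
\]
We write $A\lesssim B$ if $A\le CB$ with an absolute constant $C$, and $A\asymp B$ if also $B\lesssim A$.

\begin{proposition}\label{prop:compare}
Let $n\ge10$. If $h>0$ and $\omega=\omega^E(h)$, or if $h\ge-1$ and $\omega=\omega^L(h)$, then
\begin{equation}\label{eq:compare}
\Big|\log\frac\omega{\Omega(h)}\Big|\lesssim\frac1{N\,M(h)^{1/3}}.
\end{equation}
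Furthermore, for $h\ge-1$ with $h\ne0$,
\begin{equation}\label{eq:slopebound}
-\frac{\mathrm d\log\Omega}{\mathrm dh}\gtrsim\frac{\log(2+N/M(h))}N.
\end{equation}
\end{proposition}

We prove~\eqref{eq:slopebound} in Appendix~\ref{app:trench} and~\eqref{eq:compare} in Appendix~\ref{app:comparison}. The quotient of the two right-hand sides tends to zero uniformly in $h$, and this yields our main result.

\begin{theorem}\label{thm:main}
As $n\to\infty$, uniformly for $0<\omega\le(n+1)\pi$,
\[
E_n(\omega)=\frac{2\lambda_n(\omega)}{1-\lambda_n(\omega)}\Big(1+O\Big(\frac1{\log n}\Big)\Big)=2\,\ee^{-h_n(\omega)}\Big(1+O\Big(\frac1{\log n}\Big)\Big).
\]
If $\omega\le\rho\pi n$ with a fixed $\rho<1$, both relative errors are $O(n^{-1/3})$.
\end{theorem}

\begin{proof}
Let $n$ be large, and put
\[
h_0=h_n(\omega),\qquad h^E=\log\frac2{E_n(\omega)}\ge0,\qquad h^L=\log\frac{1-\lambda_n(\omega)}{\lambda_n(\omega)}.
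\]
Since $\log(\omega/\Omega(0))\le1/N$, the bound~\eqref{eq:slopebound} gives $h_0\ge-C_0/\log N$ with an absolute constant $C_0$. With $M=M(h_0)$, let
\[
\delta=\frac{C_1}{M^{1/3}\log(2+N/M)}.
\]
Distinguishing the cases $M\le\sqrt N$ and $M>\sqrt N$ shows that $\delta\lesssim C_1/\log N$. For large $n$ we thus have $h_0-\delta\ge-1$, and $M(h)$ is within a factor of two of $M$ for $|h-h_0|\le\delta$. By~\eqref{eq:slopebound},
\[
\Big|\log\frac{\Omega(h_0\pm\delta)}{\omega}\Big|\gtrsim\frac{C_1}{NM^{1/3}}.
\]
We fix the absolute constant $C_1$ so large that this exceeds the error in~\eqref{eq:compare} at $h_0\pm\delta$, and that $h_0+\delta>0$. Then $\omega^L(h_0+\delta)<\omega<\omega^L(h_0-\delta)$, so $|h^L-h_0|\le\delta$. The same argument gives $h^E\le h_0+\delta$. It gives $h^E\ge h_0-\delta$ if $h_0-\delta>0$, and otherwise this inequality is trivial.

Finally, $h_n(\omega)/N$ depends only on $\omega/N$. So $M$ is of order $N$ if $\omega\le\rho\pi n$, and then $\delta=O(n^{-1/3})$.
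\end{proof}

\begin{corollary}\label{cor:ratio}
There is an absolute constant $C$ such that
\[
2\lambda_n(\omega)\le E_n(\omega)\le C\lambda_n(\omega),\qquad n\ge0,\quad\omega>0.
\]
As $n\to\infty$, the infimum of $E_n/\lambda_n$ over $0<\omega\le(n+1)\pi$ tends to $2$, and the supremum tends to $4$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main} gives $E_n/\lambda_n=(2+o(1))/(1-\lambda_n)$ in this range. At $\omega=(n+1)\pi$ we have $E_n=2$, so $\lambda_n=1/2+o(1)$ there. As $\lambda_n$ increases from zero, the two limits follow. For each fixed $n$ the ratio is bounded near $\omega=0$ by Proposition~\ref{prop:upper} and~(L), and away from zero because $E_n\le2$. For $\omega\ge(n+1)\pi$ it decreases. Together with Proposition~\ref{prop:lower}, this proves the inequalities.
\end{proof}

\begin{remark}
The constants in Theorem~\ref{thm:main} and the constant $C$ have not been made explicit. In particular, we do not prove that $C=4$ is admissible.
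\end{remark}

\section{Consequences for the choice of the degree}\label{sec:aaa}

Proposition~\ref{prop:lower} applies to every unitary approximant, and thus to those of the modified AAA and AAA--Lawson algorithms of~\cite{JS24}. With $n+1$ support nodes, their uniform error on $I$ is at least $2\lambda_n(\omega)$, however the nodes and weights are chosen. Corollary~\ref{cor:ratio} shows that this accuracy is attainable up to a constant factor, although it does not assert that these algorithms attain it. By the observation after~\eqref{eq:hankel}, the best error without the constraint~\eqref{eq:unitary} lies between $\lambda_n$ and $C\lambda_n$; see~\cite{Jaw24} for a direct comparison of the two best errors.

As an illustration, take $n=13$ and $\omega=13.9$, for which an AAA--Lawson error below $10^{-12}$ is reported in~\cite[Figure 1]{JS24}. Formula~\eqref{eq:hn} gives $k\approx0.4833$ and $h_n\approx28.37$. The bound of Proposition~\ref{prop:upper} is about $1.9\cdot10^{-12}$, and the asymptotic value $2\ee^{-h_n}$ is about $9.5\cdot10^{-13}$.

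The interval $I$ contains $\omega/\pi$ wavelengths. For long intervals, one pole per wavelength suffices up to a logarithmic excess, which we can now determine.

\begin{corollary}\label{cor:degree}
Fix $\varepsilon\in(0,2)$. As $\omega\to\infty$, the smallest degree $n$ with $E_n(\omega)\le\varepsilon$ is
\[
n=\frac\omega\pi+\frac1{\pi^2}\log\Big(\frac2\varepsilon\Big)\log\omega+O(1),
\]
where the implied constant depends on $\varepsilon$.
\end{corollary}

\begin{proof}
Let $h_\varepsilon=\log(2/\varepsilon)$. The condition $E_n(\omega)\le\varepsilon$ means $\omega\le\omega^E(h_\varepsilon)$, and $\omega^E(h_\varepsilon)=\Omega(h_\varepsilon)+O(1)$ by~\eqref{eq:compare}. For $0<h\le h_\varepsilon$ and large $n$, Proposition~\ref{prop:trench} below gives $1-k\asymp h/N$. By~\eqref{eq:slope},
\[
\Omega'(h)=-\frac2\pi k\bK(k)=-\frac1\pi\log\frac Nh+O(1).
\]
Integration yields $\omega^E(h_\varepsilon)=\pi n-(h_\varepsilon/\pi)\log n+O(1)$, and it remains to solve for $n$.
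\end{proof}

\appendix
\section*{Appendix}

\section{Properties of the Schwarz--Christoffel map}\label{app:trench}

In both appendices $n\ge10$ and $h\ge-1$, and we put $\tau=1/(NM(h)^{1/3})$. Let
\[
\Sigma=\{p\in\C:\ \real p>0,\ 0<\imag p<\pi\}.
\]
With $z(t)$ denoting the inverse of~\eqref{eq:SC}, the function $Q(t)=\arcosh(z(t)/\Omega)$ maps $T_h$ conformally onto $\Sigma$. Its boundary values satisfy
\begin{equation}\label{eq:Qbc}
\begin{gathered}
\real Q=0\ \text{ on }t([-\Omega,\Omega]),\\
\imag Q=\pi\ \text{ on }t((-\infty,-\Omega]),\qquad\imag Q=0\ \text{ on }t([\Omega,\infty)).
\end{gathered}
\end{equation}
Let $d(t)$ be the distance from $t$ to the two points $t(\pm\beta)$, and let $\Delta=|\beta-\Omega|$.

\begin{proposition}\label{prop:trench}
We have $\beta\asymp\max(\beta,\Omega)\asymp N$ and $\Delta\asymp\min(|h|,N)$. Moreover,
\begin{equation}\label{eq:Qprime}
|Q'(t)|^2\lesssim\frac\tau{\min(1,d(t))},\qquad t\in T_h.
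\end{equation}
\end{proposition}

\begin{proof}
The number $|h|$ is the integral of
\[
\Big|\frac{x-\beta}{x-\Omega}\Big|^{1/2}\Big(\frac{x+\beta}{x+\Omega}\Big)^{1/2}
\]
over the interval between $\beta$ and $\Omega$. The first factor has integral $\pi\Delta/2$.

If $h\ge0$, then $\Omega\le\beta$ and $N\le\beta\le N\pi/2$ by~\eqref{eq:parampos}. The second factor is at least $1$, and it is at most $\sqrt2$ unless $\Delta>\beta/2$. Hence $\Delta\asymp\min(h,N)$.

If $-1\le h<0$, the second factor is at most $1$. On the half of the interval adjacent to $\Omega$, the integrand is at least $1/\sqrt3$. Hence $\Delta\asymp|h|$ and $\Delta<4$. The integral of $t'$ over $[0,\beta]$ equals $N\pi/2$, and $t'\le1$ there. So $\beta\ge N\pi/2$ and $\Omega\le2\beta$. Then $t'\gtrsim1$ on $[0,\beta/2]$, which gives $\beta\lesssim N$.

For~\eqref{eq:Qprime}, we may assume $\real z\ge0$ by symmetry. Let $\rho=|z-\beta|$. Then
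\[
|Q'(t)|^2=\frac1{|z^2-\beta^2|}\le\frac1{\beta\rho}.
\]
This suffices if $\rho>\beta/2$. Otherwise we integrate $t'$ along the segment from $\beta$ to $z$, on which $|x+\beta|\le5|x+\Omega|$, and obtain
\[
d(t)\lesssim\int_0^\rho\Big(\frac y{|y-\Delta|}\Big)^{1/2}\dd y\lesssim\frac{\rho^{3/2}}{(\rho+\Delta)^{1/2}}.
\]
Thus $\rho\gtrsim d(t)$ and $\rho^3\gtrsim d(t)^2\Delta$. Together these give $\rho\gtrsim\min(1,d(t))\,M(h)^{1/3}$.
\end{proof}

Since $1-k=\Delta/\max(\beta,\Omega)\lesssim M(h)/N$ and $\bK(k)\gtrsim\log(2+1/(1-k))$, the bound~\eqref{eq:slopebound} follows from~\eqref{eq:slope}.

\section{Comparison of the conformal maps}\label{app:comparison}

The proof of~\eqref{eq:compare} uses the following form of the length--area method. The function $f$ in it need not be injective.

\begin{proposition}\label{prop:area}
Let $f\colon\overline\Sigma\to\C$ be continuous, locally Lipschitz in $\Sigma$, and of finite Dirichlet integral on bounded subsets. Assume that $\real f=0$ on the vertical side of $\Sigma$, and that $\imag f(p)=\imag p$ on the horizontal sides. Assume also that, for some $\delta\in\R$, the function $f(p)-p-\delta$ and its gradient are $O(\ee^{-\real p})$ at infinity. Then
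\begin{equation}\label{eq:area}
\pi|\delta|\le2\iint_\Sigma|\bar\partial f|\,\big(|\partial f|+|\bar\partial f|\big).
\end{equation}
\end{proposition}

\begin{proof}
Write $p=x+\ii y$ and $g=f-p=g_1+\ii g_2$. Then $g_1=0$ on the vertical side and $g_2=0$ on the horizontal sides. Integrating $2\real\bar\partial f=\partial_xg_1-\partial_yg_2$ gives $\pi\delta=2\real\iint\bar\partial f$. The integral of the Jacobian $|\partial g|^2-|\bar\partial g|^2$ over $\{x<R\}$ equals $\int_0^\pi g_1\partial_yg_2\dd y$ at $x=R$, which tends to zero. So $\partial g$ and $\bar\partial f$ have the same $L^2$-norm. Since $1=\partial f-\partial g$, we have $\pi\delta=2\real\iint\bar\partial f\,(\partial f-\partial g)$. The Cauchy--Schwarz inequality yields~\eqref{eq:area}.
\end{proof}

\subsection{Common coordinates}

We refer to $\omega=\omega^E(h)$, with $a=\ee^{-h}$, as case E. We refer to $\omega=\omega^L(h)$, with $\lambda=1/(1+\ee^h)$, as case L. Let
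\[
\gamma(\eta)=a\cosh\eta\quad\text{in case E},\qquad\gamma(\eta)=\lambda\sinh\eta+\ee^{-\eta}\quad\text{in case L}.
\]
In both cases, for $\eta\ge0$,
\begin{equation}\label{eq:gamma}
\gamma(\eta)+|\gamma'(\eta)|\le2(\ee^{\eta-h}+\ee^{-\eta}).
\end{equation}
We cut $G_a$ along the vertical rays above the tops of $O_0$ and $O_{n+1}$, and $D_h$ along those above $F_0$ and $F_{2n+2}$. This divides the half-plane of the variable $z$ into a left, a central and a right part. They carry conformal coordinates $s$ and $\sigma$ with the following properties.
\begin{enumerate}
\item[(a)] The coordinate $s=\xi+\ii\eta$ maps the central part onto the set $Z$ which is obtained from the half-strip $0\le\xi\le2\pi(n+1)$, $\eta>0$ by removing
\[
\{s:\ |\xi-\xi_0|<\pi/2,\ \cos\xi\ge\gamma(\eta)\},\qquad\xi_0\in\{0,\,2\pi(n+1)\}.
\]
The interval $I$ corresponds to $\eta=0$. The cuts correspond to the rays $\xi=\xi_0$, which start at a height in $[h,h+2]$.
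\item[(b)] The coordinate $\sigma=-\ii\log(-\ee^{-h}w)$ maps the left and right parts onto the quadrants $\real\sigma<0$ and $\real\sigma>2\pi(n+1)$ of the half-plane $\imag\sigma>h$. Real values of $z$ correspond to $\imag\sigma=h$.
\item[(c)] The function $\sigma$ continues analytically across both cuts to the part $\eta\ge h+3$ of $Z$. There $|\sigma-s|\le1/4$ and $|\sigma-s|+|\mathrm d\sigma/\mathrm ds-1|\lesssim\ee^{h-\eta}$.
\end{enumerate}

In case E, $s$ is the map of Subsection~\ref{sub:unitary}, and (a) holds by definition. With $u=\ee^{\ii s}$ we have
\begin{equation}\label{eq:sigmaE}
\ee^{\ii\sigma}=\frac{u(1-au)}{1-u/a}.
\end{equation}
As a function of $u$, $w$ maps the set $\{|u|<1,\ |w|<1\}$ properly onto the unit disc. It has a single simple zero there, so it is conformal. Taking logarithms, $\sigma$ maps $\C^+\setminus\bigcup_jO_j$ conformally onto $\imag\sigma>h$. It preserves the real part on the rays $\xi=2\pi j$, where~\eqref{eq:sigmaE} is positive. This proves (b).

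In case L, let $\Phi(s)=s+\ii\log(1-\ee^{\ii s})$, so that $\ee^{-\ii\Phi(s)}=\ee^{-\ii s}-1$. The complement of all odd fingers is $\{\zeta:|\ee^{-\ii\zeta}+1|>1\}$. This domain and $\C^+$ are universal coverings of $\{v:|v+1|>1\}$, by $\ee^{-\ii\zeta}$ and $\ee^{-\ii s}-1$, respectively. Hence $\Phi$ maps $\C^+$ conformally onto it, and $\Phi$ preserves the real part on the rays $\xi\in\pi\mathbb Z$. Define $s$ and $\sigma$ by
\[
\zeta=\Phi(s)-\ii h,\qquad\zeta=\Phi(\sigma-\ii h-\pi)+\pi.
\]
The second equation gives $\ee^{\ii\sigma}=-\ee^{-h}w$ and (b). The first gives
\begin{equation}\label{eq:sigmaL}
w=\frac{1-\lambda}{1-\lambda/u},\qquad\ee^{\ii\sigma}=\frac u{1-u/\lambda},\qquad u=\ee^{\ii s}.
\end{equation}
Thus $|w|\ge1$ is equivalent to $\cos\xi\ge\gamma(\eta)$, and the cuts start at $\eta=\log(1+2\ee^h)$. This proves (a).

Property (c) follows from~\eqref{eq:sigmaE} and~\eqref{eq:sigmaL}, since $|au|\le|u/a|=\ee^{h-\eta}$ in case E, and $|u/\lambda|\le(1+\ee)\ee^{h-\eta}$ in case L.

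\subsection{Construction of a test map}

\begin{proof}[Proof of~\eqref{eq:compare}]
We construct a function $f=\widehat Q\circ\Xi$, where $\Xi$ joins the two coordinates and $\widehat Q$ is a modification of $Q$. The set $Z$, the two quadrants and $T_h$ are symmetric about the vertical line through $(n+1)\pi$. We describe the left half, and the right half is treated in the same way. The left corners of $T_h$ are $c_0=\pi/2$ and $c_1=\pi/2+\ii h$.

\emph{The map $\Xi$.} Let $\chi(\xi)=1$ for $\xi\le\pi/2$, let $\chi(\xi)=0$ for $\xi\ge\pi$, and let $\chi$ be linear in between. Put
\[
\Xi=\begin{cases}
\sigma&\text{on the left part},\\
s+\chi(\xi)(\sigma-s)&\text{on $Z$, for }\eta\ge h+3,\\
s+\chi(\xi)\arcsin\gamma(\eta)&\text{on $Z$, for }3\le\eta\le h-3,\\
s&\text{on the rest of }Z.
\end{cases}
\]
By (c) and~\eqref{eq:gamma}, $|\Xi-s|\le1/4$ on $Z$. Let $Z_0$ be the subset of the fourth piece on which $\xi\le\pi$. Outside $Z_0$, the values of $\Xi$ lie in $\overline{T_h}$. The third formula maps the boundary curve $\xi=\arccos\gamma(\eta)$ into the vertical side of $T_h$.

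The map $\Xi$ can be discontinuous only on $\partial Z_0$. On $Z_0$ we have $\eta\le3$ or $|\eta-h|\le3$. On the part of the cut with $\eta\le h+3$, we have $\sigma\in\ii[h,h+13/4]$. Consequently, at each point of $\overline{Z_0}$, all limiting values of $\Xi$ lie within distance $4$ of one and the same corner.

\emph{The function $\widehat Q$.} If $h>20$, take the discs of radius $5$ about $c_0$ and $c_1$, and assign to them the values $q=Q(c_0)=\ii\pi$ and $q=Q(c_1)$. If $h\le20$, take the single disc of radius $25$ about $c_0$, with $q=Q(t(-\Omega))=\ii\pi$. Since $N\pi>52$, these discs and their mirror images remain disjoint when their radii are increased by one. Let $\widehat Q=q$ on each disc. At points of $\overline{T_h}$ at distance $\rho\le1$ from a disc, let $\widehat Q=q+\rho\,(Q-q)$. On the rest of $\overline{T_h}$, let $\widehat Q=Q$.

By the choice of the values $q$, the function $\widehat Q$ satisfies~\eqref{eq:Qbc}. Integrating $Q'$ along polygonal paths of bounded length and using~\eqref{eq:Qprime}, we get $|Q-q|\lesssim\sqrt\tau$ on the enlarged discs. Hence $|\nabla\widehat Q|\lesssim\sqrt\tau$ almost everywhere.

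\emph{The composition.} The function $f=\widehat Q\circ\Xi$ is constant near each point of $\overline{Z_0}$. It is therefore continuous up to the real axis and locally Lipschitz. By (a), (b) and~\eqref{eq:Qbc}, we have $\real f=0$ on $I$, $\imag f=\pi$ on $(-\infty,-\omega]$, and $\imag f=0$ on $[\omega,\infty)$.

We regard $f$ as a function of $p=\arcosh(z/\omega)\in\Sigma$. Near infinity, $\sigma-z$ is analytic by~\eqref{eq:theta}, and $Q(t)-\log(2t/\Omega)$ is analytic and tends to zero. By (c), $\Xi-\sigma$ and its gradient are exponentially small in $|z|$. Thus $f$ has the behaviour at infinity required in Proposition~\ref{prop:area}, with
\[
\delta=\log(\omega/\Omega).
\]

The Dirichlet integral and the integral in~\eqref{eq:area} are conformally invariant, so we evaluate them in the coordinates $s$ and $\sigma$. In these coordinates $|\nabla f|\lesssim\sqrt\tau$, and bounded subsets of $\Sigma$ remain bounded. The points which $\Xi$ maps into the enlarged discs form a set of area $\lesssim1$. Off this set, $f$ is analytic except in the strip $0\le\xi\le\pi$ of $Z$ and its mirror image. There, (c) and~\eqref{eq:gamma} give
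\[
|\bar\partial f|\lesssim\sqrt\tau\,\big(\ee^{-|\eta-h|}+\ee^{-\eta}\big).
\]
The integral in~\eqref{eq:area} is therefore $\lesssim\tau$, which proves~\eqref{eq:compare}.
\end{proof}

\end{document}
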